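# The Minimal Search Space for Online Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Known characterizations of the search space of a causal bandit assume that the agent chooses the intervened nodes before the round starts. We study agents that decide *whether, when and where* to intervene while the variables are being revealed. We allow arbitrary latent confounding, arbitrary constraints on the intervened set, and external covariates and actions. Our main theorem shows that the worst-case ratio between the optimal rewards under any two constraints equals the value of a finite game on the causal graph. It follows that every downward-closed constraint has a unique minimal search space. The worst-case price of committing in advance is exactly the size of the committed agent's minimal search space, and pruning that is lossless for that agent can cost an online agent an exponential factor. We characterize the nodes needed for some budget, and those needed for every budget, and find both sets in polynomial time. For a specified budget with node costs, the problem is PSPACE-complete even without confounders.

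## 1 Introduction

In the causal bandits of Lattimore et al. [2016], an agent repeatedly intervenes on a causal system in order to maximize a reward $Y$. Lee and Bareinboim [2018] showed that the causal graph alone rules out many hard interventions. Simoes et al. [2026] did the same for single-node *conditional* interventions, whose value depends on an observed context. Without confounders, their minimal search space (the mGISS) consists of the parents of $Y$ and the nodes with two internally disjoint directed paths to $Y$. They left larger budgets and latent confounders open.

In these works the context can at most determine the *value* given to a node. The node itself is chosen in advance. Yet the doctor in the motivating example of Simoes et al. follows a patient for three weeks and must decide whether and when to treat. Their train controller would likewise choose which train to hold after seeing the delays. We call such agents *online*, and agents that fix the nodes in advance *committed*.

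The online problem needs a different theory. A committed agent can discard a set of nodes whenever another set is at least as good. An online agent may have to start on one of the two sets before it knows which it needs.

**Novelty and contributions:** Our results hold for every acyclic causal graph with latent confounders.

- (a) We determine the exact worst-case loss from replacing one constraint on interventions by another (Theorem 4). Committed and online agents are both special cases.
- (b) We determine the price of commitment (Corollary 5). For one intervention and no confounders it is exactly $|\mathrm{mGISS}|$.
- (c) We prove that the minimal search space is unique (Theorem 8), and characterize it graphically (Theorems 4 and 11).
- (d) We give algorithms and hardness results (Theorem 14).

To our knowledge, no earlier characterization covers agents that choose the nodes online.

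Our worst case ranges over systems that may also involve covariates and ordinary actions not drawn in the graph. All pruning guarantees remain valid when these are absent. Minimality in that smaller class is addressed in Proposition 13. All proofs are in the appendix.

## 2 Preliminaries

**Graphs and causal models** The graph $G$ has observed nodes $V=\{v_1<\dots<v_n\}$, listed in the order in which they are realized, and a last node $Y$. Put $V^+=V\cup\{Y\}$. Directed edges respect the order, and bidirected edges represent latent confounding. For a set $S$ of nodes, $\mathrm{Pa}(S)$ is the set of parents of its members, and $S_{\le v}=\{u\in S:u\le v\}$.

Just before each $v\in V$ is realized, the agent sees a *covariate* $C_v$. Just after, it takes an *ordinary action* $A_v$, such as issuing a prognosis. A *model* on $G$ consists of assignments
$$v=f_v(\mathrm{Pa}(v),U_v,C_{\le v},A_{<v}),\qquad v\in V^+,$$
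with $Y\in[0,1]$. Each $U_v$ is a subfamily of a family $U$ of independent exogenous variables, and $U_u,U_v$ overlap for $u\ne v$ only if $u\leftrightarrow v$. The covariates have an arbitrary joint law and are independent of $U$. Observed nodes, covariates and actions have arbitrary finite ranges. Assignments may ignore arguments. A model is *closed* if all covariates and actions are single-valued.

**Online interventions** At each $v\in V$, a *strategy* uses everything seen so far either to *set* $v$ to a chosen value, replacing $f_v$, or to leave $v$ alone. It then observes $v$ and chooses $A_v$. Strategies may randomize.

A *rule* is a nonempty family $\mathcal A$ of subsets of $V$. A strategy *obeys* $\mathcal A$ if, along every history, the nodes it sets form a member of $\mathcal A$. Let $\operatorname{val}(\mathcal A)$ be the largest expected reward of such a strategy. It is attained by a deterministic one.

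A rule is *hereditary* if it is closed under taking subsets. Examples are
$$\mathcal F_K=\{S:|S|\le K\}\quad(K\ge1),\qquad \mathcal F_{c,K}=\Big\{S:\sum_{v\in S}c(v)\le K\Big\}$$
for positive costs $c$. Non-manipulable nodes and incompatible treatments also give hereditary rules.

**Online causal bandits** A *menu* $\mathfrak B$ is a nonempty collection of rules. The arms of the associated bandit are the strategies that obey one of these rules. The best arm has mean reward $\operatorname{val}(\mathfrak B)=\max_{\mathcal B\in\mathfrak B}\operatorname{val}(\mathcal B)$. The learner knows $G$ but not the model.

The online agent with constraint $\mathcal F$ has the single rule $\mathcal F$ on its menu. The committed agent has one rule $\{S\}$ for each $S\in\mathcal F$. For single nodes in closed unconfounded models, the latter is the conditional causal bandit of Simoes et al., with the whole past as conditioning set.

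## 3 Online-Intervention Superiority

**Definition 1 (Superiority).** A rule $\mathcal B$ is *superior* to a rule $\mathcal A$ if $\operatorname{val}(\mathcal B)\ge\operatorname{val}(\mathcal A)$ in every model on $G$.

Suppose that an agent who sets $T$ wants to imitate one who sets $S$. It maintains an imagined run of the other agent, inventing some values and copying the rest from the real system. The reward must be among the copied values. A node can be copied only if its parents have their imagined values. In addition, no earlier node that is informative about its confounders may have been invented.

**Definition 2 (Cover).** For $S\subseteq V$ and $v\in V^+\setminus S$, the *past district* $D_S(v)$ is the connected component of $v$ in the bidirected graph induced on $V^+_{\le v}\setminus S$. A set $T\subseteq V$ *covers* $S$, written $T\succeq S$, if there is a *witness* $R\subseteq V^+\setminus(S\cup T)$ such that
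$$Y\in R,\qquad \mathrm{Pa}(R)\subseteq R\cup T,\qquad D_S(v)\subseteq R\ \text{ for all }v\in R .$$

Without confounders, this says that $T$ meets every directed path from $S$ to $Y$. In general, $u\in D_S(v)$ implies $D_S(u)\subseteq D_S(v)$, a fact we use repeatedly.

Now consider a game in which one player reveals $S$ node by node, while the other builds $T$ and tries to cover $S$.

**Definition 3 (Covering value).** A *response* is a map $\varphi:\mathcal A\to\mathcal B$ such that, for each $v$, the set $\varphi(S)_{\le v}$ depends only on $S_{\le v}$. It is *covering* if $\varphi(S)\succeq S$ for all $S\in\mathcal A$. The *covering value* is
$$\rho(\mathfrak B,\mathcal A)=\min_{\mu}\ \max_{\varphi}\ \Pr_{S\sim\mu}\big[\varphi(S)\succeq S\big].$$
Here $\mu$ ranges over distributions on $\mathcal A$, and $\varphi$ over responses from $\mathcal A$ into a rule of $\mathfrak B$.

The following is our main result.

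**Theorem 4 (Comparison of rules).** *For every graph $G$, rule $\mathcal A$ and menu $\mathfrak B$,*
$$\inf\frac{\operatorname{val}(\mathfrak B)}{\operatorname{val}(\mathcal A)}=\rho(\mathfrak B,\mathcal A),\qquad \sup\big(\operatorname{val}(\mathcal A)-\operatorname{val}(\mathfrak B)\big)=1-\rho(\mathfrak B,\mathcal A),$$
*where both extrema are over models on $G$ with $\operatorname{val}(\mathcal A)>0$. In particular, $\mathcal B$ is superior to $\mathcal A$ if and only if there is a covering response $\mathcal A\to\mathcal B$.*

Thus $1-\rho$ is exactly the worst-case regret per round caused by restricting the arms to $\mathfrak B$.

One direction makes the imitation above precise. The other must exclude every alternative way of using interventions, including probing confounders and passing information through intervened nodes. We construct a model in which the agent has to report each value it sees, and the confounders carry keys that authenticate the reports. Almost every successful run then contains a witness.

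Applied to rules with one member, the theorem shows that $\succeq$ is transitive. It also gives a quantitative meaning to the committed search space.

**Corollary 5 (Price of commitment).** *Let $N(\mathcal F)$ be the least size of a subfamily of $\mathcal F$ that contains a maximizer of $S\mapsto\operatorname{val}(\{S\})$ over $\mathcal F$ in every model. Then*
$$\sup\frac{\operatorname{val}(\mathcal F)}{\max_{S\in\mathcal F}\operatorname{val}(\{S\})}=N(\mathcal F).$$
*If there are no confounders and $Y$ has a parent, then $N(\mathcal F_1)=|\mathrm{mGISS}|$.*

Simoes et al. [2026, Proposition 4] reduce superiority between nodes to superiority in deterministic models. For rules, this reduction fails by an exponential factor.

**Example 6.** Take $r$ consecutive groups $a_i<b_i<c_i<d_i<e_i$ and no confounders. Both $a_i$ and $b_i$ point to both $c_i$ and $d_i$, and $c_i,d_i,e_i$ point to $Y$. Let $\mathcal B$ consist of the sets in $\mathcal F_{2r}$ that contain no pair $\{a_i,b_i\}$. Such a pair can always be replaced by $\{c_i,d_i\}$. So restricting to $\mathcal B$ loses nothing for a committed agent, and nothing in a deterministic model.

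Now let $S$ contain $\{a_i,b_i\}$ or $\{a_i,e_i\}$ according to independent fair coins. A cover needs two nodes in each group, so a cover in $\mathcal B$ has exactly two. These must be $\{c_i,d_i\}$ in the first case and $\{a_i,e_i\}$ in the second. A response has to decide on $a_i$ before it sees the coin. By Theorem 4, restricting an online agent to $\mathcal B$ has worst-case reward ratio at most $2^{-r}$.

## 4 Graphical Characterization of the Minimal Search Space

**Goal** Given a hereditary rule, we want to discard as many of its sets as possible without lowering the optimal reward in any model.

**Definition 7 (Sufficiency).** A rule $\mathcal B\subseteq\mathcal F$ is *sufficient* for $\mathcal F$ if it is superior to $\mathcal F$.

**Theorem 8 (Uniqueness).** *Every hereditary rule $\mathcal F$ has a hereditary sufficient rule $\mathcal F^*$ that is contained in all its hereditary sufficient rules.*

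We call $\mathcal F^*$ the *minimal search space*. Its union $M(\mathcal F)$ is the unique smallest set of nodes to which interventions can be confined without loss. Write $M_K=M(\mathcal F_K)$.

**Intuition** Suppose that a node has the wrong value. Its children must then be invented, and so must every node whose past district contains one of them. Discrepancies therefore spread along the following DAG.

**Definition 9 (Propagation graph).** The DAG $G_S$ on $V^+$ has an edge $u\Rightarrow v$ whenever $v\notin S$ and $u\in\mathrm{Pa}(D_S(v))$. A set $T\subseteq V$ *separates* $S$ if it meets every directed path from $S$ to $Y$ in $G_S$, where the first node of the path counts.

Note that $G_S$ is a subgraph of $G_{S'}$ whenever $S'\subseteq S$.

**Lemma 10 (Covers and separators).** *Every cover of $S$ separates $S$. Conversely, suppose that $T$ separates $S$. Let $T'$ consist of the nodes at which directed paths of $G_S$ starting in $S$ first meet $T$. Then $T'$ covers $S$, and $T'_{\le v}$ depends only on $S_{\le v}$ and $T_{\le v}$.*

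**Theorem 11 (The nodes worth intervening on).** *Let $M_\infty=\{w: w\Rightarrow Y\text{ in }G_{\{w\}}\}$.*

1. *For positive costs $c$, a node $w$ lies in $M(\mathcal F_{c,K})$ for some $K$ if and only if every set that avoids $w$ and separates $\{w\}$ costs more than $c(w)$.*
2. *$M_1$ consists of $M_\infty$ and the nodes $w$ that have two internally disjoint directed paths to $Y$ in $G_{\{w\}}$.*
3. *$M_1\supseteq M_2\supseteq\cdots\supseteq M_\infty$, and $M_K=M_\infty$ for $K\ge|M_\infty|$.*
4. *Without confounders, $M_K=\mathrm{mGISS}$ if $K<|\mathrm{Pa}(Y)|$, and $M_K=\mathrm{Pa}(Y)$ otherwise.*

The condition in part 2 is the $\Lambda$-structure condition of Simoes et al., read in the propagation graph.

**Example 12.** Let $w\to a\to Y$, $b\to Y$ and $a\leftrightarrow b$. In the order $w<a<b$ we have $w\Rightarrow a$ and $w\Rightarrow b$. Hence $M_1=\{w,a,b\}$ and $M_2=\{a,b\}$. Setting $a$ cannot replace setting $w$, because it destroys the correlation between $a$ and $b$. In the order $w<b<a$ the agent can restore that correlation after seeing $b$, and $M_1=\{a,b\}$.

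In closed models, nodes after the last parent of $Y$ are irrelevant and can be deleted.

**Proposition 13 (Closed models).** *Assume $v_n\in\mathrm{Pa}(Y)$. Suppose that confining $K$ interventions to a node set $M$ loses nothing in any closed model. If there are no confounders, then $M\supseteq M_K$. If $K\ge2$, then $M\supseteq M_\infty$ under arbitrary confounding.*

So $M_K$ is also the minimal node set for closed models if there are no confounders, or if $K\ge\max(2,|M_\infty|)$.

## 5 Algorithms to Find the Minimal Search Space

The C4 algorithm [Simoes et al., 2026, Theorems 12 and 15] finds, in linear time, the nodes of a DAG that are parents of $Y$ or have two internally disjoint directed paths to $Y$. We use it as a subroutine.

**Algorithm 1.** For each $w\in V$:

1. Sweep through $V^+\setminus\{w\}$ in order, maintaining the bidirected components and their parent sets. This yields $G_{\{w\}}$.
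2. Put $w$ in $M_\infty$ if $w\Rightarrow Y$.
3. Put $w$ in $M_1$ if C4 returns $w$ on $G_{\{w\}}$.

Each iteration takes $O(n^2)$ time, so both sets are found in $O(n^3)$ time. With costs, one minimum vertex cut per node decides Theorem 11(1).

For a specified budget, we solve the game by backward induction. Let $\mathcal F,\mathcal B$ be hereditary, put $\mathrm{Win}_n(S,T)=[T\succeq S]$, and define
$$\mathrm{Win}_{i-1}(S,T)=\bigwedge_{S'\in\{S,\,S\cup\{v_i\}\}\cap\mathcal F}\ \ \bigvee_{T'\in\{T,\,T\cup\{v_i\}\}\cap\mathcal B}\mathrm{Win}_i(S',T').\tag{1}$$
A covering response $\mathcal F\to\mathcal B$ exists exactly when $\mathrm{Win}_0(\emptyset,\emptyset)$ holds.

**Theorem 14 (Complexity).**

1. *$\mathcal F_K^*$ and $M_K$ can be computed in time $n^{O(K)}$.*
2. *With $K$ part of the input, deciding whether $w\in M_K$ is NP-hard.*
3. *With integer costs and budget written in binary, deciding whether $w\in M(\mathcal F_{c,K})$ is PSPACE-complete, even without confounders.*

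Unless NP = PSPACE, membership in general therefore has no efficiently checkable certificate such as a $\Lambda$-structure.

## 6 Related Work

The closest work is Simoes et al. [2026]. Their set reappears in Theorem 11(4), and our imitation argument develops their idea of giving a mediator the value it would have taken. Lee and Bareinboim [2018, 2019] treat hard interventions under confounding, and our response for large budgets resembles their interventional border. Lee and Bareinboim [2020] study mixed policy scopes and give sufficient conditions for comparing them. Later work covers counterfactual actions and Markov equivalence [Park and Lee, 2026a,b] and multiple rewards [Elahi et al., 2026]. In these works an arm fixes its intervened nodes in advance. Aglietti et al. [2021] optimize a sequence of hard interventions for time-indexed targets, and Nie et al. [2021] learn when-to-treat policies. Neither characterizes a minimal search space for online strategies.

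Comparing two ways of acting across all decision problems goes back to Blackwell [1953], with a sequential version due to Greenshtein [1996]. Our ordinary actions play the role of their decisions, and $1-\rho$ is analogous to the deficiency of Le Cam [1964]. Without confounders, our game is an online cut problem, a type of problem studied by Alon et al. [2006].

The proofs borrow four tools. The factorization over districts is due to Tian and Pearl [2002]. Masking values along paths with colliders is standard in work on the value of information; see Carey et al. [2024]. The authentication tag is that of Cramer et al. [2008]. The uniqueness proof adapts the argument for cores of graphs [Hell and Nešetřil, 1992].

## 7 Discussion and Conclusion

We reduced the comparison of constraints on interventions to a finite game on the causal graph. The game gives the exact worst-case loss from any restriction, and it determines a unique minimal search space under arbitrary confounding. In practice, Algorithm 1 provides a pre-processing step that is safe for every budget $K$. Example 6 shows that pruning designed for committed agents need not be safe.

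One case remains open. For closed confounded models with $K<\max(2,|M_\infty|)$, the set $M_K$ is sufficient but need not be minimal. For instance, an intervention that only reveals information is useless if no later decision is possible. We have also assumed that the agent sees and remembers all earlier nodes. Letting it choose its observations online is a natural next step.

# Supplementary Material

## A Imitating a Strategy

**Lemma 15.** *Fix a model, a deterministic strategy $\sigma$ obeying $\mathcal A$, and a response $\varphi:\mathcal A\to\mathcal B$. Let $S$ be the random set of nodes that $\sigma$ sets. Then*
$$\operatorname{val}(\mathcal B)\ \ge\ \mathbb E_\sigma\big[Y\,\mathbf 1\{\varphi(S)\succeq S\}\big].$$

*Proof.* Using additional private noise, replace $Y$ by a Bernoulli variable with mean $Y$. This changes none of the expectations involved.

A *transcript* $h$ assigns values to all covariates, actions and nodes of $V^+$. It is *consistent* if its actions and the values of its set nodes are those prescribed by $\sigma$. It then determines $S$. For $F\subseteq V^+$, let $Q_F(h)$ be the probability over $U$ that every $f_v$ with $v\in F$ returns $h_v$, when all its other arguments are read from $h$. For consistent $h$,
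$$\Pr_\sigma(h)=\Pr(C=h_C)\,Q_{V^+\setminus S}(h).\tag{2}$$

For $v\notin S$ put
$$k_v(h)=Q_{D_S(v)}(h)\big/Q_{D_S(v)\setminus\{v\}}(h).$$
This is a probability distribution in $h_v$, determined by the earlier part of $h$. If the denominator vanishes, use the uniform distribution.

Suppose that $\Pr_\sigma(h)>0$ and that $F\subseteq V^+\setminus S$ contains $D_S(v)$ for each $v\in F$. For such $v$, no bidirected edge joins $D_S(v)$ to $F_{\le v}\setminus D_S(v)$, so these two sets use disjoint exogenous variables. Hence $Q_{F_{\le v}}(h)/Q_{F_{<v}}(h)=k_v(h)$. Telescoping gives
$$Q_F(h)=\prod_{v\in F}k_v(h).\tag{3}$$

*The imitating strategy.* The agent builds an imagined transcript that uses the real covariates. At $v$, it asks $\sigma$ whether $v\in S$. Since $\varphi$ is a response, this determines whether $v\in T=\varphi(S)$.

Recursively, call $v\in V^+$ *copied* if $v\notin S\cup T$, each parent of $v$ is copied or in $T$, and all other members of $D_S(v)$ are copied. The imagined value of $v$ is

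- the value chosen by $\sigma$, if $v\in S$;
- the real value, if $v$ is copied;
- a fresh draw from $k_v$, otherwise.

If $v\in T$, the agent sets the real $v$ to its imagined value. Otherwise it leaves $v$ alone. It then takes the action that $\sigma$ prescribes on the imagined transcript. This strategy obeys $\mathcal B$.

*The law of the imagined transcript.* Fix $h$ with $\Pr_\sigma(h)>0$, and let $F$ be the set of copied nodes along $h$. Real and imagined values agree for covariates, for actions, and for parents of copied nodes. By induction along the order, the imagined transcript equals $h$ exactly when three independent events occur: $C=h_C$, the fresh draws agree with $h$, and the event defining $Q_F(h)$ holds. This has probability
$$\Pr(C=h_C)\;Q_F(h)\prod_{v\notin S\cup F}k_v(h).$$
By (2), and by (3) applied to $F$ and to $V^+\setminus S$, this equals $\Pr_\sigma(h)$. These probabilities sum to one, so the imagined transcript has law $\Pr_\sigma$.

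If $T\succeq S$, induction along the order shows that every node of a witness is copied. The real reward then equals the imagined one. On other runs the real reward is nonnegative. ∎

## B A Model That Enforces Covering

**Lemma 16.** *Let $\mu$ be a distribution on $\mathcal A$, and let $\varepsilon>0$. There is a model on $G$ with $\operatorname{val}(\mathcal A)=1$ in which every rule $\mathcal B$ satisfies*
$$\operatorname{val}(\mathcal B)\le\max_{\varphi}\Pr_{S\sim\mu}[\varphi(S)\succeq S]+\varepsilon,$$
*where $\varphi$ ranges over responses $\mathcal A\to\mathcal B$.*

*Proof.* Draw $S\sim\mu$ and let $C_v=\mathbf 1\{v\in S\}$. We work over a prime field $\mathbb F_p$, with $p$ chosen at the end.

*Keys.* A *chain* is a simple bidirected path $w_0\leftrightarrow\dots\leftrightarrow w_k$ in $V^+$, with $k\ge1$, such that $w_k$ comes after all its other nodes. Let $L$ be the number of chains. Each chain has its own independent uniform keys $\kappa_1,\dots,\kappa_k\in\mathbb F_p^2$. The key $\kappa_j$ is stored in a confounder shared by $w_{j-1}$ and $w_j$. For $m\in\mathbb F_p^N$ define
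$$\operatorname{tag}_{(a,b)}(m)=b+a^{N+2}+\sum_{j=1}^N m_ja^j .$$
Shorter vectors are padded with zeros.

*Assignments.* Let $m_v$ be the concatenated values of the parents of $v\in V^+$. The *record* of $v$ is a vector over $\mathbb F_p$. It consists of a leading $0$, then $m_v$, and then one entry for each chain through $v$:
$$\operatorname{tag}_{\kappa_1}(m_v)\ \text{ if }v=w_0,\qquad \kappa_j-\kappa_{j+1}\ \text{ if }v=w_j,\ 0<j<k,\qquad \kappa_k\ \text{ if }v=w_k .$$
For $v\in V$, the function $f_v$ returns the record, and the range of $v$ consists of all vectors of that length. The lengths are defined recursively and do not depend on $p$. Let $N$ be the largest of them, and require $p>N+2$.

*Reward.* The action $A_v$ is a *report* $r_v$ in the range of $v$. Let $r_Y$ be the record of $Y$, which $f_Y$ can compute. Let $\hat m_v$ be the concatenated reports on the parents of $v$. The reward is $1$ if the following tests all pass, and $0$ otherwise.

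- **(T1)** For $v\in S$, the report $r_v$ has leading coordinate $1$.
- **(T2)** For $v\in V^+\setminus S$, the parent part of $r_v$ equals $\hat m_v$.
- **(T3)** For each chain avoiding $S$, the entry reported for $w_0$ equals $\operatorname{tag}_{\hat\kappa}(\hat m_{w_0})$, where $\hat\kappa$ is the sum of the entries reported for $w_1,\dots,w_k$.

An agent that sets each $v\in S$ to $(1,0,\dots,0)$, leaves the other nodes alone and reports truthfully has $\hat\kappa=\kappa_1$ on every tested chain. It passes all tests, so $\operatorname{val}(\mathcal A)=1$.

Now fix a deterministic strategy obeying $\mathcal B$, and let $T$ be the set of nodes it sets.

*Step 1: forgery is unlikely.* For a chain, let $\tilde\kappa$ be the true key $\kappa_k$ plus the entries reported for $w_1,\dots,w_{k-1}$. Let $\hat t$ be the entry reported for $w_0$, and abbreviate $m=m_{w_0}$ and $\hat m=\hat m_{w_0}$. Call the chain *forged* if
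$$\hat t=\operatorname{tag}_{\tilde\kappa}(\hat m)\qquad\text{and}\qquad\big(w_0\in T\ \text{ or }\ \hat m\ne m\big).$$

Condition on $S$, on the keys of all other chains, and on the differences $\kappa_j-\kappa_{j+1}$ of this chain. Then $\kappa_1=(a,b)$ is still uniform. Before $w_k$ is realized, the run depends on $\kappa_1$ only through the tag $t=\operatorname{tag}_{\kappa_1}(m)$ in the record of $w_0$. In particular, the conditioning fixes $m$ and whether $w_0\in T$.

All reports in the definition of forgery are made before $w_k$ is realized. Moreover, $\tilde\kappa=(a+\delta,b+\delta')$, where $(\delta,\delta')$ is determined by those reports and the conditioned differences.

If $w_0\in T$, the tag $t$ is never produced, so $\hat t,\hat m,\delta,\delta'$ are fixed. For each $a$, exactly one $b$ gives a forgery. Its probability is $1/p$.

If $w_0\notin T$, condition also on $t$. This fixes $\hat t,\hat m,\delta,\delta'$, and $a$ remains uniform because $b$ masks it. A forgery requires $\hat m\ne m$ and
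$$\hat t-t-\delta'=(a+\delta)^{N+2}-a^{N+2}+\sum_{j=1}^N\big(\hat m_j(a+\delta)^j-m_ja^j\big).$$
If $\delta\ne0$, the right side has leading term $(N+2)\delta a^{N+1}$, whose coefficient is nonzero. If $\delta=0$, it is a nonconstant polynomial in $a$ of degree at most $N$. In both cases there are at most $N+1$ solutions $a$.

Hence the probability that some chain is forged is at most $L(N+1)/p$. Choose $p$ so that this is at most $\varepsilon$.

*Step 2: success without forgery gives a witness.* Suppose that $Y=1$ and no chain is forged. Put
$$R_0=\{Y\}\cup\{v\in V\setminus T: r_v\text{ is the true value of }v\}.$$
The report on each node of $R_0$ is its record, so (T1) gives $R_0\cap S=\emptyset$. Let $R=\bigcup_{v\in R_0}D_S(v)$. This set contains $R_0$, avoids $S$, and is closed under taking past districts.

Let $u\in D_S(v)$ with $v\in R_0$. We claim that $u\notin T$ and $\hat m_u=m_u$. For $u=v$, this follows from the definition of $R_0$ and (T2). For $u\ne v$, there is a chain from $u$ to $v$ avoiding $S$. Since $r_v$ is the true record, $\hat\kappa=\tilde\kappa$. The chain passes (T3) and is not forged, which proves the claim.

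Thus $R$ avoids $T$. Every parent of a node of $R$ is reported truthfully, and so lies in $R_0\cup T$. Therefore $R$ witnesses $T\succeq S$.

*Step 3.* By Steps 1 and 2, $\mathbb E Y\le\Pr[T\succeq S]+\varepsilon$. The keys are independent of $S$. Once they are fixed, $S\mapsto T$ is a response $\mathcal A\to\mathcal B$, because the run up to $v$ depends on $S$ only through $C_{\le v}$. Averaging over the keys proves the lemma. ∎

**Proof of Theorem 4.** There are finitely many sets and responses. By the minimax theorem, there is a random response $\varphi$, into a random rule of $\mathfrak B$, with $\Pr[\varphi(S)\succeq S]\ge\rho$ for every $S\in\mathcal A$. Apply Lemma 15 to an optimal $\sigma$ and average over $\varphi$. This gives $\operatorname{val}(\mathfrak B)\ge\rho\operatorname{val}(\mathcal A)$ in every model, and hence $\operatorname{val}(\mathcal A)-\operatorname{val}(\mathfrak B)\le1-\rho$.

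Lemma 16, applied to a minimizing $\mu$, shows that both bounds are sharp. Finally, a covering response gives $\rho=1$. Conversely, if $\rho=1$, a best response to a distribution with full support is covering. ∎

## C Uniqueness of the Minimal Search Space

Covering responses compose, since $\succeq$ is transitive. Call $v\in S$ *idle in $S$* if $S\setminus\{v\}\succeq S$.

**Lemma 17.** *If $S$ and $T$ cover each other, then every $v\in S\setminus T$ is idle in $S$.*

*Proof.* Let $R$ witness $T\succeq S$ and let $R'$ witness $S\succeq T$. Take $u\in R\cap R'$. The connected set $D_S(u)\subseteq R$ avoids $T$, so $D_S(u)\subseteq D_T(u)\subseteq R'$.

A parent of $u$ lies in $(R\cup T)\cap(R'\cup S)$. Both witnesses avoid $S\cup T$, so this set equals $(R\cap R')\cup(S\cap T)$. Since $S\cap T\subseteq S\setminus\{v\}$, the set $R\cap R'$ witnesses $S\setminus\{v\}\succeq S$. ∎

**Proof of Theorem 8.** Among all sufficient rules $\mathcal C\subseteq\mathcal F$, hereditary or not, choose one that minimizes the weight $\sum_{S\in\mathcal C}(1+|S|)$.

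We first claim that, whenever $v\in S\in\mathcal C$, there is $S'\in\mathcal C$ with $S'_{\le v}=S_{\le v}$ in which $v$ is not idle. Otherwise, delete $v$ from all members with that prefix and keep the other members. This is a covering response, and its image lies in $\mathcal F$ by heredity. The image is sufficient and has smaller weight, a contradiction.

Let $\mathcal B$ be any hereditary sufficient rule. Theorem 4 gives covering responses $\varphi:\mathcal C\to\mathcal B$ and $\psi:\mathcal B\to\mathcal C$. The image of $\psi\varphi$ is sufficient, so by minimality $\psi\varphi$ is a permutation of $\mathcal C$. Some positive power of it is the identity. By transitivity, each $S\in\mathcal C$ and its image $\varphi(S)$ therefore cover each other.

Take $v\in S\in\mathcal C$, and take $S'$ as in the claim. Lemma 17 gives $v\in\varphi(S')$. Since $\varphi$ is a response, $v\in\varphi(S)$ as well. Thus $S\subseteq\varphi(S)\in\mathcal B$, and so $\mathcal C\subseteq\mathcal B$. The family of all subsets of members of $\mathcal C$ is the required $\mathcal F^*$. ∎

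In particular, a nonempty set $S_0$ lies outside $\mathcal F^*$ if and only if $\{T\in\mathcal F:T\not\supseteq S_0\}$ is sufficient. We use this below, mostly with $S_0=\{w\}$.

## D Proofs for the Graphical Characterization

**Proof of Lemma 10.** Let $R$ witness $T\succeq S$. If $u\Rightarrow v$ and $v\in R$, then $u\in\mathrm{Pa}(R)\subseteq R\cup T$. So a path to $Y$ that avoids $T$ lies in $R$, and cannot start in $S$.

Conversely, if $T$ separates $S$, then so does $T'$. Let $R_0$ be the set of nodes with a path to $Y$ in $G_S$ that avoids $T'$. It is disjoint from $S$. Put $R=\bigcup_{v\in R_0}D_S(v)$. Then $R$ contains $R_0$, avoids $S$, is closed under taking past districts, and satisfies $\mathrm{Pa}(R)\subseteq R_0\cup T'$.

It remains to show that $R$ avoids $T'$. Suppose that $t\in T'\cap D_S(v)$ with $v\in R_0$. Take a path from $S$ that first meets $T$ at $t$. Since $t\notin S$, it has a predecessor $u$ on this path, and
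$$u\in\mathrm{Pa}(D_S(t))\subseteq\mathrm{Pa}(D_S(v)).$$
The edge $u\Rightarrow v$ then gives a path from $S$ to $Y$ avoiding $T'$, a contradiction.

Finally, the edges of $G_S$ among the nodes up to $v$ depend only on $S_{\le v}$. This proves the last assertion. ∎

Consequently, a hereditary rule is superior to $\mathcal A$ as soon as some response into it separates every $S\in\mathcal A$.

**Proof of Theorem 11.** *(1)* Suppose that $T_w\not\ni w$ separates $\{w\}$ and costs at most $c(w)$. We may assume that its nodes come after $w$. Map $S$ to $(S\setminus\{w\})\cup T_w$ if $w\in S$, and to $S$ otherwise. This is a response that avoids $w$ and does not increase the cost. It separates $S$, because $G_S\subseteq G_{\{w\}}$ when $w\in S$. So $w$ is needed for no budget.

If no such $T_w$ exists, every cover of $\{w\}$ within the budget $K=c(w)$ contains $w$. Then $w\in M(\mathcal F_{c,K})$.

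*(2)* With unit costs, the same argument shows that $w\in M_1$ if and only if no set of at most one other node separates $\{w\}$. Menger's theorem gives the stated condition.

*(3)* Suppose that $w\notin M_K$, and let $\varphi:\mathcal F_K\to\mathcal F_K$ be a covering response that avoids $w$. For $S\in\mathcal F_{K+1}$, let $J$ contain only the first element of $S\setminus\{w\}$, with $J=\emptyset$ if there is none. Then $S\mapsto J\cup\varphi(S\setminus J)$ is a response into $\mathcal F_{K+1}$ that avoids $w$. It separates $S$, because $G_S\subseteq G_{S\setminus J}$. So $w\notin M_{K+1}$.

If $w\in M_\infty$, every set separating $\{w\}$ contains $w$. Hence $M_\infty\subseteq M_K$ for all $K$.

For the reverse inclusion, write $D^v=D_{S_{\le v}}(Y)$. These sets shrink as $v$ advances. Define the *border response*
$$\beta(S)=\{v\in V: v\in\mathrm{Pa}(D^v)\setminus D^v\}.\tag{4}$$
If $v\in\beta(S)$, then $D^v\subseteq D_{\{v\}}(Y)$, so $v\in M_\infty$.

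We claim that $R=\{v\in V^+:v\in D^v\}$ witnesses $\beta(S)\succeq S$. It contains $Y$ and avoids $S\cup\beta(S)$. If $u$ is a parent of $v\in R$, then $v\in D^v\subseteq D^u$, so $u\in R\cup\beta(S)$. If $u\in D_S(v)$ with $v\in R$, then $u\in D^v\subseteq D^u$, so $u\in R$. This proves the claim, and gives $M_K=M_\infty$ for $K\ge|M_\infty|$.

*(4)* Without confounders, $G_S$ is $G$ with the edges into $S$ removed. So $M_\infty=\mathrm{Pa}(Y)$ and $M_1=\mathrm{mGISS}$. It remains to consider $K<|\mathrm{Pa}(Y)|$ and $w\in M_1\setminus\mathrm{Pa}(Y)$.

Take two internally disjoint paths from $w$ to $Y$, and shorten each so that it contains only one parent of $Y$. Let $S$ consist of $w$ and $K-1$ parents on neither path. There are $K+1$ paths from $S$ to $Y$ that intersect only in $w$ and $Y$. Every cover of $S$ of size at most $K$ therefore contains $w$. ∎

**Proof of Corollary 5.** Apply Theorem 4 with $\mathcal A=\{S\}$. It shows that a subfamily of $\mathcal F$ always contains a best committed set if and only if each $S\in\mathcal F$ is covered by one of its members. Hence $N=N(\mathcal F)$ is the number of maximal equivalence classes of the preorder $(\mathcal F,\succeq)$.

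Choose one representative of each such class. The responses of the committed agent are the constant maps. Every set is covered by a representative, so $\rho\ge1/N$. No member of $\mathcal F$ covers two representatives, so the uniform distribution on them gives $\rho\le1/N$. Theorem 4 now gives the formula.

In $\mathcal F_1$, a set $\{w\}$ with $w\in M_1$ is covered only by itself. Every other member is covered by such a set or by $\emptyset$. Without confounders every set covers $\emptyset$, so $N=|M_1|=|\mathrm{mGISS}|$. ∎

**Proof of Proposition 13.** A parent $w$ of $Y$ is always needed: let $f_w=0$ and $Y=\mathbf 1\{w=1\}$. So assume $w\notin\mathrm{Pa}(Y)$.

Suppose first that there are no confounders and $w\in M_K$. Take $S$ from the proof of Theorem 11(4). Let all nodes be binary, with $f_v=0$ for $v\in S$. Let every other node, including $Y$, be the product of its parents, with the empty product equal to $1$. Setting $S$ to $1$ gives reward $1$. Any $K$ interventions that avoid $w$ leave some path from $S$ to $Y$ untouched, and give reward $0$.

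Now let $w\in M_\infty$ and $K\ge2$. There is a simple bidirected path $u_0\leftrightarrow\dots\leftrightarrow u_k=Y$ that avoids $w$, with $w\to u_0$ and $k\ge1$. Put independent uniform bits $\xi_1,\dots,\xi_k$ on its edges. Give observed nodes the range $\{0,1,2\}$, and define
$$u_0=\xi_1\mathbf 1\{w=1\},\qquad u_j=\xi_j\oplus\xi_{j+1}\quad(0<j<k).$$
All other observed nodes have assignment $0$. Let $Y=\tfrac12$ if $v_n=2$, and $Y=\mathbf 1\{v_n=\xi_k\}$ otherwise.

If $w$ is never set, the observed run is independent of $\xi_k$, so the expected reward is $\tfrac12$. If $w$ is set to $1$, the assignments give $u_0\oplus\dots\oplus u_{k-1}=\xi_k$. When $v_n$ is off the path, set it to this sum and receive reward $1$. When it is on the path, leave it alone if the other summands add to $0$, and set it to $2$ otherwise. The first case has probability at least $\tfrac12$, so the expected reward is at least $\tfrac34$. ∎

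## E Complexity Proofs

**Proof of Theorem 14(1).** The relation $T\succeq S$ is decidable in polynomial time. It holds exactly when $Y$ is copied in the sense of Lemma 15, since the copied nodes then form a witness. For $\mathcal B\subseteq\mathcal F_K$, recursion (1) has $n^{O(K)}$ states. By the observation at the end of Appendix C, one run per nonempty member of $\mathcal F_K$ determines $\mathcal F_K^*$. ∎

**Proof of Theorem 14(2).** We reduce from Set Cover. Suppose that $m$ given sets cover $r\ge2$ elements, and that we ask whether $k\le m$ of them suffice. Order the nodes as
$$w,\quad b_1,\dots,b_m,\quad p_1,\dots,p_r,\quad z_1,\dots,z_r.$$
Add the edges $w\to p_j\to z_j$, $b_i\to Y$ and $b_i\leftrightarrow Y$. Add $b_i\leftrightarrow z_j$ whenever set $i$ contains element $j$. Put $K=m+r-k-1$.

Suppose that $k$ sets suffice. Let $S$ consist of $w$ and the $m-k$ nodes $b_i$ of the unused sets, so that $|S|\le K$. In $G_S$, each of these $b_i$ points to $Y$, and $w\Rightarrow p_j\Rightarrow Y$ for every $j$. A cover that avoids $w$ thus has at least $m-k+r=K+1$ nodes. So $w\in M_K$.

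Suppose instead that $k$ sets do not suffice. The border response (4) sets exactly the $b_i\in S$, and the $p_j$ whose element lies in some set $i$ with $b_i\notin S$. Say that there are $\ell$ such sets and that they contain $s$ elements in total. Adding one set for each missing element covers everything, so $\ell+r-s\ge k+1$. Hence $|\beta(S)|=m-\ell+s\le K$, and $w\notin M_K$. ∎

**Proof of Theorem 14(3).** Recursion (1) can be evaluated in polynomial space. For hardness we use quantified formulas
$$\Phi=\exists x_1\forall y_1\cdots\exists x_r\forall y_r\ \neg\psi(x,y)$$
with $\psi$ in 3-CNF. Deciding their truth is PSPACE-complete, by Stockmeyer and Meyer [1973] and closure under complement.

The standard reduction to Subset Sum [Cormen et al., 2009, Section 34.5.5] turns $\psi$, in polynomial time, into a target $\Sigma$ and a list of positive integers. The list has one integer for each literal and some auxiliary integers. A sublist summing to $\Sigma$ selects exactly one literal of each variable, and the selected literals satisfy $\psi$. Every satisfying assignment arises in this way.

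*Graph.* Create a *number node* for each integer in the list, naming the literal nodes after their literals. Add nodes $w$, $e_i$ and $l_i$ for $1\le i\le r$. The order is
$$w,\quad e_1,y_1,\bar y_1,\ \dots,\ e_r,y_r,\bar y_r,\quad\text{the other number nodes},\quad l_1,\dots,l_r .$$
Add the edges $w\to e_i\to l_i\to Y$ and $x_i\to l_i$. Every number node other than the $x_i$ points to $Y$. There are no confounders.

*Costs.* Put $B=r+1$ and $H=B\Sigma+1$. A number node costs $B$ times its integer, except that each $\bar x_i$ costs one unit less than that. Further,
$$c(e_i)=H,\qquad c(l_i)=H+1,\qquad c(w)=rH-1,\qquad K=rH-1+B\Sigma .$$

We show that $\Phi$ is true if and only if $\mathcal F_{c,K}$ has a covering response into itself that avoids $w$. Since $w$ comes first, the response can copy any $S$ with $w\notin S$. So let $w\in S$.

The remaining budget $B\Sigma$ pays only for number nodes. Let $s$ be the sum of the integers of the number nodes in $S$, and let $j\le r$ count the nodes $\bar x_i\in S$. These number nodes cost $Bs-j$ in total. Since $j<B$, the set $S$ is affordable exactly when $s\le\Sigma$.

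*The cheapest cover.* Read the variable $x_i$ as true if the cover contains $e_i$, and let $I$ be the set of indices read as false. Given $I$, the cheapest cover that avoids $w$ consists of

- $e_i$ for $i\notin I$, and $l_i$ for $i\in I$;
- all number nodes of $S$, except the $x_i$ with $i\in I$.

Here we use that a node $x_i\in S$ is cheaper than $l_i$. If the choices at the $e_i$ are made online, this cover can be built online. Its cost minus $K$ is
$$\Delta=1+|I|-j+B(s-\Sigma)-\sum_{i\in I,\ x_i\in S}c(x_i).$$

If $s<\Sigma$, or if the last sum is nonempty, then $\Delta\le1+r-B=0$. Otherwise $S$ encodes a satisfying assignment $(x',y)$ of $\psi$ in which $x'_i$ is false for all $i\in I$. Then $j\ge|I|$, with equality exactly when $x'=x$. So $\Delta>0$ if and only if $s=\Sigma$ and the satisfying assignment encoded by $S$ has $x'=x$.

*Conclusion.* If $\Phi$ is true, choose the $e_i$ by a winning strategy for the existential player, reading $y_i$ as true when $y_i\in S$. Then $\psi(x,y)$ is false, so $\Delta\le0$ on every play. Hence $w\notin M(\mathcal F_{c,K})$.

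If $\Phi$ is false, consider any response that avoids $w$. Its choices at the $e_i$ define a strategy for the existential player, so some $y$ makes $\psi(x,y)$ true. The remaining number nodes come after all the $e_i$, so $S$ can be completed to encode $(x,y)$ without changing $x$. Then $\Delta=1$, and the response cannot cover $S$ within the budget. Hence $w\in M(\mathcal F_{c,K})$. ∎
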